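# Static Reducibility of Non-Sequential Stochastic Teams: An Exact Characterization through Signalling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static reduction rewrites a decentralized stochastic control problem so that the measurements become exogenous. For non-sequential systems, Mrani-Zentar, Simpson and Yüksel obtained a policy-independent reduction from two sufficient conditions: Causality, and countability or absolute continuity of the measurements. In this paper, we give a necessary and sufficient condition, in quantitative form. We consider $N$ agents on standard Borel spaces and assume only that, under each policy, the closed-loop equations have a unique solution almost surely. We show that the least worst-case total variation error of a policy-independent static model, with the same measurement spaces and policies, equals the best probability with which the team can write an arbitrary real number into its pooled measurements. An exact reduction therefore exists if and only if this probability is zero, or equivalently, if and only if one measure dominates all closed-loop measurement laws. When each agent has at least two actions, the reducibility of $2^N$ explicit costs already forces this condition. We also characterize reductions with independent measurements, and prove that on standard Borel spaces Causal Implementability, in its original pointwise form, is equivalent to Causality of the same system.

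## 1 Introduction

A stochastic team consists of decision makers (DMs) who share a cost but act on different measurements. It is *sequential* if the DMs act in an order fixed in advance, and *static* if no measurement is affected by any action. Static teams are easier to analyze, so it is useful to know which teams can be rewritten as static ones.

For sequential teams, Witsenhausen [18] did this by a change of measure, assuming that the measurement kernels have densities with respect to fixed reference measures. The reduction is *policy-independent*: one reference measure and one new cost function serve for all policies. It underlies general existence and dynamic programming results [9, 19]. The reduction of Ho and Chu [11] is of another kind, since it transforms the policies. Hogeboom-Burr and Yüksel [12] showed that, for bounded continuous costs and convex action spaces, adding a little noise to Euclidean measurements makes a sequential team reducible with little change in its optimal cost.

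Less is known when the order of the DMs depends on chance and on the actions. Witsenhausen [16] introduced Causality and solvability for such systems, and showed that the first is strictly stronger. Andersland and Teneketzis [2] characterized freedom from deadlock by Causal Implementability. Andersland [1] obtained a sequential reformulation by adding a DM who guesses the actions of the others.

The closest work to ours is that of Mrani-Zentar, Simpson and Yüksel [14]. Their Theorem 3.1 gives a policy-independent static reduction of a causal system with countable measurement spaces, and their proof also applies under an absolute continuity condition on the measurement kernels. The reduced model is indexed by imaginary DMs, one for each position in the order of play. They describe reductions under solvability alone as policy-dependent.

The conditions in [14, 18] are sufficient ones. We determine exactly when a policy-independent reduction exists, and how large the error must be when it does not. We are not aware of an earlier result of this kind, even for sequential teams.

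**Contributions.** All spaces are standard Borel and the number of DMs is finite. In (i)–(iii), the only further standing assumption is that each policy determines the actions uniquely, outside a null set that may depend on the policy.

(i) The least error of a static model with the original measurement spaces and policies equals the *signalling probability* of the team (Theorem 3.1). No causality, absolute continuity, or independence of noises is assumed.

(ii) We give necessary and sufficient conditions for an exact reduction of this type, and for one with independent measurements. If every DM has at least two actions, it is enough to test $2^N$ costs, each on a probability space of its own (Theorem 3.2). The sufficiency part contains [14, Theorem 3.1].

(iii) The main tool is a decomposition of the system into finitely many disjoint sequential pieces that do not depend on the policy (Theorem 2.2).

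(iv) Causal Implementability as defined in [2] implies Causality as defined in [16], for the same system (Theorem 2.1). This answers, for standard Borel models, a question recorded by Teneketzis [15]. The answer in [14, Theorem 2.2] uses a version of Causal Implementability that includes a measurability requirement, and passes to a modified system.

## 2 Properties of Non-Sequential Teams

### 2.1 The intrinsic model

Write $[N]=\{1,\dots,N\}$. Following [14, 16], the model consists of:

1. A standard Borel space $\Omega$ with a probability measure $P$.
2. Nonempty standard Borel action and measurement spaces $\mathbb U^i,\mathbb Y^i$, $i\in[N]$, with products $\mathbb U$ and $\mathbb Y$.
3. Borel measurement functions $\eta^i:\Omega\times\mathbb U\to\mathbb Y^i$. We write $\eta=(\eta^1,\dots,\eta^N)$.
4. The set $\Gamma$ of policies $\gamma=(\gamma^1,\dots,\gamma^N)$, with $\gamma^i:\mathbb Y^i\to\mathbb U^i$ Borel. We write $\gamma(y)=(\gamma^i(y^i))_{i\in[N]}$.

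The closed-loop equation of $\gamma$ is
$$u=\gamma(\eta(\omega,u)). \tag{1}$$

Fix a reference profile $a\in\mathbb U$. For $T\subseteq[N]$, let $u^T=(u^i)_{i\in T}$, and let $u[T]$ be the profile that agrees with $u$ on $T$ and with $a$ elsewhere. Fix also a countable algebra $\mathcal A^i$ generating the Borel sets of $\mathbb Y^i$. It separates points.

We use the following standard facts. All spaces in them are standard Borel, and all kernels are Borel measurable.

- **(F1)** A map with Borel graph is Borel [13, Theorem 14.12].
- **(F2)** (Novikov) If countably many analytic sets $A_i$ have empty intersection, there are Borel sets $B_i\supseteq A_i$ with empty intersection [13, Theorem 28.5].
- **(F3)** Given countably many real Borel functions on a space, some Polish topology generating its Borel sets makes them all continuous [13, Theorem 13.11].
- **(F4)** A probability kernel $\rho(d\omega,dz\mid x)$ factors, for every $x$, as $\pi(d\omega\mid x,z)W(dz\mid x)$, where $\pi$ and $W$ are probability kernels [4, Proposition 7.27].
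- **(F5)** (Doob) If $W,R$ are finite kernels with $W(\cdot\mid x)\ll R(\cdot\mid x)$ for every $x$, the densities can be chosen jointly Borel [7, Theorem V.58].

### 2.2 Causality, causal implementability and almost sure solvability

Let $S_N$ be the set of orderings of $[N]$. Let $\mathscr F(T)$ be the $\sigma$-field on $\Omega\times\mathbb U$ generated by $(\omega,u^T)$.

**Definition 2.1 (Causality (C) [16]).** Property C holds if there is a map $\psi:\Omega\times\mathbb U\to S_N$ such that, for all $k$, all distinct $s_1,\dots,s_k$ and all $E\in\sigma(\eta^{s_k})$,
$$E\cap\{\psi\text{ begins with }(s_1,\dots,s_k)\}\in\mathscr F(\{s_1,\dots,s_{k-1}\}).$$

**Definition 2.2 (Causal Implementability (CI) [2]).** Property CI holds if for every $(\omega,u)$ there is $s\in S_N$ such that, for each $k$, the function $\eta^{s_k}(\omega,\cdot)$ is constant on $\{v\in\mathbb U: v^{s_j}=u^{s_j}\text{ for }j<k\}$.

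**Definition 2.3 (Almost Sure Solvability (AS)).** Property AS holds if for each $\gamma\in\Gamma$ there is a Borel $P$-null set outside which (1) has exactly one solution.

Witsenhausen's Property SM asks for a unique solution at every $\omega$, measurable in $\omega$. It is known that C $\Rightarrow$ CI $\Rightarrow$ SM [2], and clearly SM $\Rightarrow$ AS. The last implication cannot be reversed, even after deleting a null set.

**Example 2.1.** Let $N=1$, $\Omega=\mathbb U=[0,1]$, $P$ uniform, and $\eta(\omega,u)=1_{\{u=\omega\}}$. Equation (1) has a unique solution whenever $\omega\notin\{\gamma(0),\gamma(1)\}$, so AS holds. At any given $\omega$, a policy with $\gamma(0)=\omega\ne\gamma(1)$ has no solution.

Under AS, (F1) gives a Borel map $u_\gamma:\Omega\to\mathbb U$ that is almost surely the unique solution of (1). Put $y_\gamma(\omega)=\eta(\omega,u_\gamma(\omega))$. Let $P^\gamma$ be the law of $(\omega,y_\gamma)$, and let $\mu_\gamma$ be the law of $y_\gamma$. For a Borel cost $c:\Omega\times\mathbb U\to[0,\infty)$, set
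$$J_c(\gamma)=E[c(\omega,u_\gamma(\omega))].$$

### 2.3 Equivalence of Properties C and CI in their original form

Definition 2.2 places no measurability requirement on the ordering. The next result supplies a measurable one. The countable case is [2, Theorem 4].

**Theorem 2.1.** *In the standard Borel model of Section 2.1, Properties C and CI are equivalent.*

**Proof.** Only CI $\Rightarrow$ C needs proof. For $T\subsetneq[N]$ and $i\notin T$, let $A_{T,i}$ be the set of pairs $(\omega,u^T)$ such that $\eta^i(\omega,v)\neq\eta^i(\omega,v')$ for some extensions $v,v'$ of $u^T$. It is a projection of a Borel set, hence analytic.

These sets satisfy $\bigcap_{i\notin T}A_{T,i}=\emptyset$. Indeed, extend $u^T$ to a profile $u$, take the ordering given by CI at $(\omega,u)$, and let $i$ be its first entry outside $T$. All predecessors of $i$ lie in $T$, so $(\omega,u^T)\notin A_{T,i}$.

By (F2), choose Borel sets $B_{T,i}\supseteq A_{T,i}$ with $\bigcap_{i\notin T}B_{T,i}=\emptyset$. The map
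$$n_T(\omega,u^T)=\min\{i\notin T:(\omega,u^T)\notin B_{T,i}\}$$
is then well defined and Borel. Define $\psi$ recursively: if its first $k-1$ entries form the set $T$, its $k$th entry is $n_T(\omega,u^T)$.

Fix $s_1,\dots,s_k$ and put $T=\{s_1,\dots,s_{k-1}\}$. The set on which $\psi$ begins with $(s_1,\dots,s_k)$ belongs to $\mathscr F(T)$. On this set $\eta^{s_k}(\omega,u)=\eta^{s_k}(\omega,u[T])$, and the right side is $\mathscr F(T)$-measurable. This gives Property C. $\diamond$

**Remark 2.1.** The assumption on $\Omega$ cannot be dropped from Theorem 2.1. In $\mathcal N=\mathbb N^{\mathbb N}$, take disjoint coanalytic sets $A_1,A_2$ that no Borel set separates [13, Section 35.A]. Take closed sets $F_i\subseteq\mathcal N^2$ whose first projections are $\mathcal N\setminus A_i$. Let $\Omega=A_1\cup A_2$ with the trace $\sigma$-field, let $\mathbb U^i=\mathcal N\cup\{*\}$, and put $\eta^1=1_{F_1}(\omega,u^2)$, $\eta^2=1_{F_2}(\omega,u^1)$. Then $\eta^i(\omega,\cdot)$ is constant exactly when $\omega\in A_i$, and CI holds. Under C, DM $i$ would act first exactly on $A_i$. This would make $A_1$ measurable in $\Omega$, which it is not.

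### 2.4 Decomposition into sequential systems under Property AS

Under AS there may be no DM who can act first. We show that the system is nevertheless sequential on each of finitely many sets.

A *schedule* $\tau=(s;T_1,\dots,T_N)$ consists of an ordering $s\in S_N$ and sets $T_k\subseteq\{s_1,\dots,s_{k-1}\}$. It defines a sequential system $\eta_\tau$ by
$$\eta_\tau^{s_k}(\omega,u)=\eta^{s_k}(\omega,u[T_k]),\qquad k\in[N].$$
For every $\gamma$ and $\omega$, this system has a unique solution $u_{\tau,\gamma}(\omega)$, obtained by recursion on $k$. Denote the corresponding measurements by $y_{\tau,\gamma}(\omega)$.

List the finitely many schedules in some order. Let $D_\tau$ be the set of $(\omega,u)$ for which $\tau$ is the first schedule with $\eta_\tau(\omega,u)=\eta(\omega,u)$. These sets are Borel and disjoint, and they involve no policy.

**Theorem 2.2.** *Assume AS. For each $\gamma\in\Gamma$ and almost every $\omega$, exactly one schedule $\tau$ satisfies $(\omega,u_{\tau,\gamma}(\omega))\in D_\tau$. For this schedule, $u_{\tau,\gamma}(\omega)=u_\gamma(\omega)$ and $y_{\tau,\gamma}(\omega)=y_\gamma(\omega)$. Consequently, for Borel $\phi\geq0$,*
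$$E[\phi(\omega,y_\gamma)]=\sum_\tau E\big[1_{D_\tau}(\omega,\gamma(y_{\tau,\gamma}))\,\phi(\omega,y_{\tau,\gamma})\big]. \tag{2}$$

The proof uses the following lemma. For systems solvable at every $\omega$, its case $|I|=1$ is [10, Proposition 6]. The general case is an almost sure analogue of the pairwise exclusivity property of process functions [8], which are the deterministic solvable systems studied in the physics literature [3].

**Lemma 2.1.** *Assume AS. Let $\emptyset\neq I\subseteq[N]$, and let $\gamma,\delta\in\Gamma$ satisfy $\gamma^i=\delta^i$ for $i\notin I$. Then, almost surely, $y^j_\gamma=y^j_\delta$ for some $j\in I$.*

**Proof.** Suppose not. The algebras $\mathcal A^j$ are countable and separate points, so there are $B^j\in\mathcal A^j$ for which the event
$$\{y_\gamma^j\in B^j\text{ and }y_\delta^j\notin B^j\text{ for all }j\in I\}$$
has positive probability. For $j\in I$, let $\kappa^j$ equal $\gamma^j$ on $B^j$ and $\delta^j$ elsewhere. For $i\notin I$, let $\kappa^i=\gamma^i$. Almost surely on this event, both $u_\gamma$ and $u_\delta$ solve the closed-loop equation of $\kappa$. They are distinct because they produce different measurements. This contradicts AS. $\diamond$

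For a tuple $B=(B^1,\dots,B^N)$ of Borel sets $B^i\subseteq\mathbb Y^i$ and for $S\subseteq[N]$, define the localized policy
$$\gamma_{B,S}^i(z)=\begin{cases}\gamma^i(z),& i\in S\text{ and }z\in B^i,\\ a^i,&\text{otherwise.}\end{cases} \tag{3}$$

**Proof of Theorem 2.2.**

**Step 1.** Fix $\gamma$. There are countably many policies (3) with $B\in\prod_i\mathcal A^i$. Hence, outside one null set:

- $\gamma$ and all these policies have unique solutions;
- the conclusion of Lemma 2.1 holds for every pair $\gamma_{B,S},\gamma_{B,S'}$ with $S\subsetneq S'$, where $I=S'\setminus S$.

Fix $\omega$ outside this null set, and write $u=u_\gamma(\omega)$ and $y=\eta(\omega,u)$. The set
$$F^i=\{\eta^i(\omega,u[T]):T\subseteq[N]\}$$
is finite and contains $y^i$. Choose $B^i\in\mathcal A^i$ with $B^i\cap F^i=\{y^i\}$. Let $v_S$ be the solution at $\omega$ for $\gamma_{B,S}$. Then $v_\emptyset=a$, and $v_{[N]}=u$ by uniqueness.

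**Step 2.** We claim that for every $S$ there is $T(S)\subseteq S$ with $v_S=u[T(S)]$. We argue by induction on $|S|$. For $i\notin S$, we have $v_S^i=a^i$. For $j\in S$, Lemma 2.1 with $I=\{j\}$ and the induction hypothesis give
$$\eta^j(\omega,v_S)=\eta^j(\omega,v_{S\setminus\{j\}})\in F^j.$$
By the choice of $B^j$, the map $\gamma^j_{B,S}$ sends $F^j$ into $\{u^j,a^j\}$. Thus $v_S^j\in\{u^j,a^j\}$, which proves the claim.

**Step 3.** We now build a schedule. Suppose $s_1,\dots,s_{k-1}$ have been chosen, and let $S$ be the set they form. Lemma 2.1 for the pair $S\subsetneq[N]$ gives $s_k\notin S$ with
$$\eta^{s_k}(\omega,u)=\eta^{s_k}(\omega,v_S)=\eta^{s_k}(\omega,u[T(S)]).$$
Put $T_k=T(S)$. The resulting schedule satisfies $\eta_\tau(\omega,u)=\eta(\omega,u)$. Hence $(\omega,u)$ lies in exactly one of the sets $D_\tau$.

**Step 4.** On $D_\tau$, the closed-loop equations of $\eta$ and $\eta_\tau$ coincide. Both have unique solutions at $\omega$. Therefore $(\omega,u)\in D_\tau$ if and only if $(\omega,u_{\tau,\gamma}(\omega))\in D_\tau$, and in that case the two solutions and their measurements agree. Taking expectations gives (2). $\diamond$

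**Remark 2.2.** Call a family of policies $(\gamma_\theta)$ *Borel* if $\theta$ ranges over a standard Borel space and $(\theta,y)\mapsto\gamma_\theta(y)$ is Borel. For such a family, let $\hat y(\theta,\omega)=y_{\tau,\gamma_\theta}(\omega)$ for the first $\tau$ with $(\omega,u_{\tau,\gamma_\theta}(\omega))\in D_\tau$. If there is no such $\tau$, let $\hat y(\theta,\omega)=\eta(\omega,a)$. Then $\hat y$ is jointly Borel, $\hat y(\theta,\omega)\in\eta(\omega,\mathbb U)$, and $\hat y(\theta,\cdot)=y_{\gamma_\theta}$ almost surely for each $\theta$. In particular, $\theta\mapsto\mu_{\gamma_\theta}$ is a kernel.

## 3 Static Reduction of Non-Sequential Teams

### 3.1 Policy-independent static reduction and signalling

**Definition 3.1.** A *static model* is a pair $(Q,K)$, where $Q$ is a probability measure on $\mathbb Y$ and $K(d\omega\mid y,u)$ is a kernel of finite nonnegative measures on $\Omega$. It assigns to each policy the measure
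$$(QK)^\gamma(d\omega,dy)=K(d\omega\mid y,\gamma(y))\,Q(dy).$$
Its *error* is
$$e(Q,K)=\sup_{\gamma\in\Gamma}\ \sup_{A}\ \big|P^\gamma(A)-(QK)^\gamma(A)\big|,$$
where $A$ ranges over the Borel subsets of $\Omega\times\mathbb Y$. A static model with error zero is a *policy-independent static reduction*. It has *independent measurements* if $Q$ is a product measure.

A static model turns each cost $c$ into a static team with the original DMs and policies. The measurements have law $Q$, and the cost is
$$\tilde c(y,u)=\int c(\omega,u)\,K(d\omega\mid y,u),\qquad \tilde J_c(\gamma)=\int\tilde c(y,\gamma(y))\,Q(dy). \tag{4}$$
For a reduction, $\tilde J_c=J_c$ on all of $\Gamma$.

**Definition 3.2.** A *code* consists of a Borel family of policies $(\gamma_t)_{t\in[0,1]}$ and a Borel decoder $d:\mathbb Y\to[0,1]$. The *signalling probability* of the system is
$$\Sigma=\sup_{\text{codes}}\ \inf_{t\in[0,1]}P\big(d(y_{\gamma_t})=t\big).$$

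The decoder sees all $N$ measurements and must recover $t$ exactly. We can now state the main theorem.

**Theorem 3.1.** *Suppose the system has Property AS. Then*
$$\min_{(Q,K)}e(Q,K)=\Sigma.$$
*The minimum is attained by a static model with $(QK)^\gamma\le P^\gamma$ for every $\gamma$. For this model, every bounded Borel cost $c\geq0$ satisfies*
$$\tilde J_c(\gamma)\le J_c(\gamma)\le\tilde J_c(\gamma)+\Sigma\,\|c\|_\infty\qquad\text{for all }\gamma\in\Gamma.$$

Definition 3.1 asks one model to serve all costs, and one may ask for much less. A *static representation* of a single cost $c$ consists of an arbitrary probability space $(\tilde\Omega,\tilde P)$, a measurable map $\tilde y:\tilde\Omega\to\mathbb Y$, and a measurable function $\tilde c:\tilde\Omega\times\mathbb U\to[-\infty,\infty]$, such that for every $\gamma$ the variable $\tilde c(\tilde\omega,\gamma(\tilde y))$ is integrable with mean $J_c(\gamma)$.

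When every $\mathbb U^i$ has at least two points, fix two-point subsets $\mathbb U_0^i\subseteq\mathbb U^i$. The $2^N$ *test costs* are
$$c_a(u)=\prod_{i=1}^N1_{\{u^i\ne a^i\}},\qquad a\in\mathbb U_0:=\prod_i\mathbb U_0^i.$$

**Theorem 3.2.** *Suppose the system has Property AS.*

*(i) The following are equivalent:*

- *(a) There is a policy-independent static reduction.*
- *(b) Some probability measure $Q$ on $\mathbb Y$ satisfies $\mu_\gamma\ll Q$ for all $\gamma\in\Gamma$.*
- *(c) $\Sigma=0$.*

*Any $Q$ as in (b) can serve as the reference measure in (a).*

*(ii) The following are equivalent:*

- *(a′) There is a policy-independent static reduction with independent measurements.*
- *(b′) Condition (b) holds with a product measure.*
- *(c′) $\Sigma=0$, and each $\mu_\gamma$ is absolutely continuous with respect to the product of its marginals.*

*(iii) Suppose every $\mathbb U^i$ has at least two points. Then (a) holds if and only if each test cost has a static representation. Likewise, (a′) holds if and only if each test cost has a static representation with $\tilde y^1,\dots,\tilde y^N$ independent.*

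The Radon–Nikodym theorem alone does not give (b) $\Rightarrow$ (a). It yields a density for each policy, whereas a reduction needs a single Borel function of $(y,u)$. Example 4.3 shows that such a function can fail to exist without AS.

### 3.2 A policy-independent Lebesgue decomposition

**Proposition 3.1.** *Assume AS, and let $Q$ be any probability measure on $\mathbb Y$. There is a static model $(Q,K)$ with the following property. For every $\gamma$, there is a Borel set $Z_\gamma\subseteq\mathbb Y$ with $Q(Z_\gamma)=0$ and*
$$(QK)^\gamma(d\omega,dy)=1_{\{y\notin Z_\gamma\}}\,P^\gamma(d\omega,dy). \tag{5}$$

**Proof.** Steps 1 and 2 treat a sequential system. They follow Witsenhausen's arguments [17, 18], keeping track of singular parts.

**Step 1.** Relabel the DMs so that $\eta^k$ depends only on $(\omega,u^1,\dots,u^{k-1})$. Write $h_k=(y^1,u^1,\dots,y^k,u^k)$, and let $h_k^\gamma$ be this history with $u^j=\gamma^j(y^j)$ for all $j\le k$.

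Set $\pi_0=P$. Given $\pi_{k-1}(d\omega\mid h_{k-1})$, take its image under $\omega\mapsto(\omega,\eta^k(\omega,u^1,\dots,u^{k-1}))$. By (F4), this image factors as
$$\pi_k(d\omega\mid h_{k-1},y^k)\,W_k(dy^k\mid h_{k-1}).$$
Regard $\pi_k$ as a kernel in $h_k$ that ignores $u^k$. The factorization holds for every history. Induction on $k$ therefore shows that, under every $\gamma$, the law of $(\omega,y^1,\dots,y^k)$ is
$$\pi_k(d\omega\mid h_k^\gamma)\prod_{j\le k}W_j(dy^j\mid h_{j-1}^\gamma). \tag{6}$$

**Step 2.** Factor $Q(dy)=\prod_kQ_k(dy^k\mid y^1,\dots,y^{k-1})$. By (F5), $W_k$ has a Borel density $r_k(h_{k-1},y^k)\in[0,1]$ with respect to $W_k+Q_k$. Let $g_k=r_k/(1-r_k)$ where $r_k<1$, and $g_k=0$ elsewhere. For every history, the set $\{r_k=1\}$ is $Q_k$-null, and
$$1_{\{r_k<1\}}W_k=g_kQ_k.$$
Define
$$K(d\omega\mid y,u)=\pi_N(d\omega\mid h_N)\prod_kg_k(h_{k-1},y^k),\qquad Z_\gamma=\bigcup_k\{y:r_k(h^\gamma_{k-1},y^k)=1\}.$$
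Iterated integration gives $Q(Z_\gamma)=0$. Multiplying (6), with $k=N$, by $\prod_j1_{\{r_j<1\}}$ gives (5).

**Step 3.** Now consider a general system with Property AS. Apply Steps 1 and 2 to each $\eta_\tau$, with the same $Q$, to obtain $K_\tau$ and $Z_{\tau,\gamma}$. Put
$$K(d\omega\mid y,u)=\sum_\tau1_{D_\tau}(\omega,u)\,K_\tau(d\omega\mid y,u),\qquad Z_\gamma=\bigcup_\tau Z_{\tau,\gamma}.$$
Then $Q(Z_\gamma)=0$. Let $\phi\geq0$ be Borel and vanish on $\Omega\times Z_\gamma$. By (2) and the sequential case,
$$E[\phi(\omega,y_\gamma)]=\sum_\tau\iint1_{D_\tau}(\omega,\gamma(y))\,\phi(\omega,y)\,K_\tau(d\omega\mid y,\gamma(y))\,Q(dy)=\int\phi\,d(QK)^\gamma.$$
Both sides of (5) vanish on $\Omega\times Z_\gamma$, so (5) follows. $\diamond$

### 3.3 From singular parts to a code

We next show that singular mass which no reference measure can absorb can be used to signal. The set $\Gamma$ has no given Borel structure, so we first replace it by a Borel family.

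**Lemma 3.1.** *Under AS, there is a Borel family of policies $(\gamma_\theta)_{\theta\in\Theta}$ such that every $\mu_\gamma$, $\gamma\in\Gamma$, equals some $\mu_{\gamma_\theta}$.*

**Proof.** Give $\mathbb U^i$ a compatible Polish topology and fix a countable dense subset. List as $(\chi^i_m)_{m\in\mathbb N}$ the maps from $\mathbb Y^i$ into this subset that have finite range and level sets in $\mathcal A^i$. Let $\Theta=(\mathbb N^{\mathbb N})^N$. Define $\gamma^i_\theta(z)=\lim_n\chi^i_{\theta^i(n)}(z)$ where the limit exists, and $\gamma_\theta^i(z)=a^i$ elsewhere. This family is Borel.

Given $\gamma$, let $\lambda^i$ be the law of $y^i_\gamma$. Every Borel set can be approximated in $\lambda^i$-measure by members of $\mathcal A^i$. Hence some sequence of the maps $\chi^i_m$ converges to $\gamma^i$ in $\lambda^i$-measure, and a subsequence converges almost everywhere. This gives $\theta$ with $\gamma_\theta(y_\gamma)=\gamma(y_\gamma)$ almost surely. Thus $u_\gamma$ almost surely solves the closed-loop equation of $\gamma_\theta$, and AS gives $\mu_{\gamma_\theta}=\mu_\gamma$. $\diamond$

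The next lemma is of a classical type. It is in the spirit of Dellacherie's theory of thin sets [6], and its Cantor construction is of the kind used for orthogonal measures by Burgess and Mauldin [5]. We prove the form we need, in which the constant $\varepsilon$ is preserved.

**Lemma 3.2.** *Let $(\mu_\theta)$ be a probability kernel from a standard Borel space $\Theta$ to $\mathbb Y$, and let $\varepsilon>0$. Suppose that for every probability measure $Q$ on $\mathbb Y$, some $\mu_\theta$ has a $Q$-singular part of mass at least $\varepsilon$. Then there are Borel maps $[0,1]\ni t\mapsto\theta_t\in\Theta$ and $d:\mathbb Y\to[0,1]$ with $\mu_{\theta_t}(d=t)\geq\varepsilon$ for every $t$.*

**Proof.**

**Step 1.** Identify $\mathbb Y$ with a Borel subset of $\mathcal C=\{0,1\}^{\mathbb N}$. By (F3), give $\Theta$ a Polish topology in which $\theta\mapsto\mu_\theta(C)$ is continuous for each of the countably many clopen sets $C\subseteq\mathcal C$. Let $\mathcal M$ be the compact metrizable space of subprobability measures on $\mathcal C$, and set
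$$X=\{(\theta,\nu)\in\Theta\times\mathcal M:\ \nu(\mathcal C)\geq\varepsilon,\ \ \nu(C)\le\mu_\theta(C)\text{ for all clopen }C\}.$$
This set is closed, so it carries a complete separable metric. By the monotone class theorem, $\nu\le\mu_\theta$ on all Borel sets whenever $(\theta,\nu)\in X$.

**Step 2.** By Zorn's lemma, choose a maximal set $H\subseteq X$ whose distinct members have mutually singular second components. We claim that $H$ is uncountable. Otherwise, one probability measure $Q$ on $\mathbb Y$ dominates all these components. The hypothesis then gives a $\mu_\theta$ whose $Q$-singular part $\nu$ has mass at least $\varepsilon$. The pair $(\theta,\nu)$ could be added to $H$, contradicting maximality.

Delete from $H$ the countably many points that have a neighbourhood meeting $H$ in a countable set. The remaining set, still called $H$, is nonempty and has no isolated points.

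**Step 3.** Put $O_\emptyset=X$. For binary words $w$ of length $n\geq1$, we construct open sets $O_w\subseteq X$ and clopen sets $C_w\subseteq\mathcal C$ such that:

1. $O_w$ meets $H$, has diameter at most $2^{-n}$, and has closure contained in $O_{w|(n-1)}$;
2. the sets $C_w$ with $|w|=n$ are pairwise disjoint;
3. $\nu(\mathcal C\setminus C_w)<2^{-n}$ for all $(\theta,\nu)\in O_w$.

Suppose level $n-1$ is constructed. Each of its open sets contains infinitely many points of $H$. Choose distinct points $(\theta_w,\nu_w)\in H\cap O_{w|(n-1)}$, one for each word $w$ of length $n$. These finitely many measures are pairwise singular, so they are carried by disjoint Borel sets.

By inner regularity, there are disjoint compact sets, one for each $w$, whose complements have $\nu_w$-measure less than $2^{-n}$. Enlarge them to disjoint clopen sets $C_w$. The inequality in condition 3 is an open condition, so a small ball around $(\theta_w,\nu_w)$ serves as $O_w$.

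**Step 4.** For $t\in\mathcal C$, let $(\theta_t,\nu_t)$ be the unique point of $\bigcap_nO_{t|n}$. It depends continuously on $t$.

Define $d_n(y)=w00\ldots$ if $y\in C_w$ with $|w|=n$, and $d_n(y)=00\ldots$ otherwise. Let $d=\lim_nd_n$ where the limit exists, and $d=00\ldots$ elsewhere. This is a Borel map into $\mathcal C$. By condition 3 and the Borel–Cantelli lemma, $\nu_t$-almost every $y$ lies in $C_{t|n}$ for all large $n$, and for such $y$ we have $d(y)=t$. Therefore
$$\mu_{\theta_t}(d=t)\geq\nu_t(\mathcal C)\geq\varepsilon.$$
A Borel isomorphism between $\mathcal C$ and $[0,1]$ completes the proof. $\diamond$

### 3.4 Proofs of the main results

**Proof of Theorem 3.1.**

**Step 1.** Take any static model $(Q,K)$ and any code. The sets $\{d=t\}$ are disjoint, so one of them is $Q$-null. For that $t$, the measure $(QK)^{\gamma_t}$ vanishes on $\Omega\times\{d=t\}$. Hence $e(Q,K)\geq\mu_{\gamma_t}(d=t)$. Taking the supremum over codes gives $e(Q,K)\geq\Sigma$.

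**Step 2.** Define
$$\Delta(Q)=\sup\{\mu_\gamma(Z):\gamma\in\Gamma,\ Q(Z)=0\},\qquad\Delta=\inf_Q\Delta(Q).$$
Thus $\Delta(Q)$ is the supremum of the masses of the $Q$-singular parts of the laws $\mu_\gamma$. Choose $Q_n$ with $\Delta(Q_n)\to\Delta$, and put $Q^*=\sum_{n\geq1}2^{-n}Q_n$. Every $Q^*$-null set is $Q_n$-null for all $n$, so $\Delta(Q^*)=\Delta$.

Let $K^*$ be the kernel that Proposition 3.1 gives for $Q^*$. By (5), we have $(Q^*K^*)^\gamma\le P^\gamma$ and
$$e(Q^*,K^*)=\sup_\gamma\mu_\gamma(Z_\gamma)\le\Delta.$$

**Step 3.** Let $0<\varepsilon<\Delta$. By Lemma 3.1 and Remark 2.2, the kernel $\theta\mapsto\mu_{\gamma_\theta}$ satisfies the hypothesis of Lemma 3.2. The resulting policies $\gamma_{\theta_t}$ and decoder $d$ form a code, so $\Sigma\geq\varepsilon$. Hence $\Delta\le\Sigma$, which also holds trivially if $\Delta=0$.

The three steps give $\Sigma\le\inf e(Q,K)\le e(Q^*,K^*)\le\Delta\le\Sigma$. Finally, $P^\gamma-(Q^*K^*)^\gamma$ is a nonnegative measure of mass at most $\Sigma$. Integrating $c(\omega,\gamma(y))$ against it gives the cost bounds. $\diamond$

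**Proof of Theorem 3.2.**

**Step 1: part (i).** Under (a), $\mu_\gamma(dy)=K(\Omega\mid y,\gamma(y))\,Q(dy)$, which gives (b). Under (b), the sets $Z_\gamma$ of Proposition 3.1 are $\mu_\gamma$-null, so (5) gives (a) with the same $Q$. Theorem 3.1 gives (a) $\Leftrightarrow$ (c).

**Step 2: part (ii).** Step 1 also gives (a′) $\Leftrightarrow$ (b′). Assume (b′), with $Q=\bigotimes_iQ^i$. Then $\Sigma=0$ by (i). Each marginal $\mu_\gamma^i$ has a density $f^i$ with respect to $Q^i$, and $\mu_\gamma$ is carried by $\{y:\prod_if^i(y^i)>0\}$. On this set, $Q$ and $\bigotimes_i\mu^i_\gamma$ have the same null sets. This proves (c′).

Conversely, assume (c′). Take $Q$ as in (b), with marginals $Q^i$. Then $\mu_\gamma\ll\bigotimes_i\mu_\gamma^i\ll\bigotimes_iQ^i$, which is (b′).

**Step 3: part (iii).** A reduction gives static representations through (4). For the converse, fix $a\in\mathbb U_0$ and a static representation of $c_a$. Let $Q_a$ be the law of its measurement vector $\tilde y$. Fix $\gamma$, and define a finite measure on $\mathbb Y$ by
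$$\nu_a(A)=E[1_A(y_\gamma)\,c_a(u_\gamma)].$$
We show that $\nu_a\ll Q_a$.

Use the policies (3) with this $a$ as the reference profile, and write $B$ also for the box $\prod_iB^i$. If $S\neq[N]$, some DM $i$ always plays $a^i$, so $J_{c_a}(\gamma_{B,S})=0$.

For $S=[N]$, we have $J_{c_a}(\gamma_{B,[N]})=\nu_a(B)$. To see this, note that a solution for $\gamma_{B,[N]}$ with cost $1$ has its measurements in $B$, so it also solves the equation of $\gamma$. Conversely, if $y_\gamma\in B$, then $u_\gamma$ solves the equation of $\gamma_{B,[N]}$. Almost sure uniqueness gives the identity. Consequently,
$$\nu_a(B)=\sum_{S\subseteq[N]}(-1)^{N-|S|}J_{c_a}(\gamma_{B,S})=\tilde E\Big[\sum_{S\subseteq[N]}(-1)^{N-|S|}\,\tilde c(\tilde\omega,\gamma_{B,S}(\tilde y))\Big].$$

If $\tilde y^i\notin B^i$ for some $i$, the terms indexed by $S\not\ni i$ and $S\cup\{i\}$ cancel in pairs. If $\tilde y\in B$, the inner sum equals
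$$G=\sum_{S\subseteq[N]}(-1)^{N-|S|}\,\tilde c(\tilde\omega,\gamma_{\mathbb Y,S}(\tilde y)),$$
an integrable variable that does not depend on $B$. Thus $\nu_a(B)=\tilde E[1_B(\tilde y)G]$ for all boxes. By the $\pi$–$\lambda$ theorem, the same holds for all Borel sets. Hence $\nu_a\ll Q_a$.

Every $u\in\mathbb U$ satisfies $c_a(u)=1$ for some $a\in\mathbb U_0$. Therefore
$$\mu_\gamma\le\sum_a\nu_a\ll2^{-N}\sum_aQ_a.$$
The last measure does not depend on $\gamma$, so (b) holds. If each $Q_a$ is a product $\bigotimes_iQ_a^i$, this measure is dominated by $\bigotimes_i\big(2^{-N}\sum_aQ_a^i\big)$, and (b′) holds. $\diamond$

### 3.5 Sufficient conditions on the model

**Corollary 3.1.** *Assume AS.*

*(i) If $\eta(\omega,\mathbb U)$ is countable for every $\omega$, there is a policy-independent static reduction. This covers all systems with countable action spaces, whatever their measurements.*

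*(ii) If every $\mathbb Y^i$ is countable, there is a reduction with independent measurements.*

*(iii) Suppose $\mathbb Y^i=\mathbb R^{n_i}$, $\omega=(\omega_0,v)$ and $\eta(\omega,u)=h(\omega_0,u)+v$. If $v$ has a joint Lebesgue density given $\omega_0$, there is a reduction with independent measurements. The components of $v$ may be dependent.*

**Proof.** (i) Take a code, and let $\hat y$ be as in Remark 2.2. For each $\omega$, the set $\{t:d(\hat y(t,\omega))=t\}$ lies in the countable set $d(\eta(\omega,\mathbb U))$. By Fubini's theorem, $\int_0^1\mu_{\gamma_t}(d=t)\,dt=0$. Hence $\Sigma=0$.

(ii) A product measure charging every point satisfies (b′).

(iii) Write $\eta_\tau=h_\tau+v$. For fixed $\tau,\gamma,\omega_0$, the map $v\mapsto y_{\tau,\gamma}$ has inverse $y\mapsto y-h_\tau(\omega_0,\gamma(y))$. In the order of $\tau$, this inverse translates each block of coordinates by a Borel function of the earlier blocks. By Fubini's theorem it preserves Lebesgue measure, so $y_{\tau,\gamma}$ has a density. By (2), so does $y_\gamma$. Thus (b′) holds with a standard Gaussian measure. $\diamond$

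**Remark 3.1.** Part (ii) is [14, Theorem 3.1] with Causality weakened to AS. The absolute continuity condition in [14, Assumption 3.1] is also covered. It makes the law of the measurements, listed in order of play, absolutely continuous with respect to a fixed product $\bigotimes_k\bar Q_k$. Summing over the orders gives (b′), with $Q^i$ proportional to the restriction of $\sum_k\bar Q_k$ to $\mathbb Y^i$.

**Remark 3.2.** For a given cost $c$, the conclusions about $J_c$ hold on an arbitrary probability space $(\Omega,\mathcal F,P)$ with Property AS. The maps $\eta$ and $c$ involve only countably many sets of $\mathcal F$. They are therefore Borel functions of $(\xi(\omega),u)$ for some measurable $\xi:\Omega\to\{0,1\}^{\mathbb N}$. For each policy, the set of points of $\{0,1\}^{\mathbb N}$ at which the resulting equation has exactly one solution is a difference of analytic sets, hence universally measurable. It contains $\xi(\omega)$ for almost every $\omega$. So the system driven by $\xi$ has Property AS, with the same $\mu_\gamma$ and $J_c$.

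## 4 Examples

**Example 4.1 (A non-causal team).** This is a real-valued version of Witsenhausen's three-agent example [16]. Let $N=3$, $\mathbb U^i=\mathbb Y^i=\mathbb R$ and $\omega=v\in\mathbb R^3$. With indices modulo 3, put
$$y^i=h^i(u)+v^i,\qquad h^i(u)=\max(u^{i+1},0)\,\max(-u^{i+2},0).$$
No $\eta^i(\omega,\cdot)$ is constant, so no DM can act first. Properties C and CI both fail.

The system is nevertheless solvable at every $v$. At most one coordinate of $h(u)$ is nonzero, and $h^i$ does not depend on $u^i$. Put $w=\gamma(v)$. If $u$ is a solution with $h(u)=0$, then $u=w$. If $u$ is a solution with $h^i(u)\ne0$, then $u$ and $w$ agree outside coordinate $i$. In both cases $h(u)=h(w)$, so $u=\gamma(h(w)+v)$. Conversely, the same two cases, applied to $h(w)$, show that this profile satisfies $h(u)=h(w)$ and is a solution.

Reducibility now depends on the joint law of the noises.

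(a) Suppose $v$ has a joint density $p$. The sets $D_\tau$ depend only on $u$, and Theorem 2.2 for constant policies shows that they cover $\Omega\times\mathbb U$. Apply the change of variables of Corollary 3.1(iii) to each term of (2). This gives a reduction with independent standard Gaussian measurements and cost
$$\tilde c(y,u)=c(y-h(u),u)\,\frac{p(y-h(u))}{\varphi(y^1)\varphi(y^2)\varphi(y^3)},$$
where $\varphi$ is the standard Gaussian density.

(b) Suppose that with probability $\alpha$ the three noises equal one standard Gaussian variable, and otherwise they are independent standard Gaussians. The constant policy $(0,t,-1)$ gives $h=(t,0,0)$. The decoder $y^1-y^2$, truncated to $[0,1]$, then shows $\Sigma\geq\alpha$. By (a), each $\mu_\gamma$ has singular mass at most $\alpha$ with respect to a standard Gaussian measure. Hence $\Sigma=\alpha$. Every value in $[0,1]$ thus occurs as the least error, although each DM on its own always sees standard Gaussian noise.

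(c) Take $\alpha=1$ and replace each $h^i$ by $\lceil h^i\rceil$. The solvability argument is unchanged, and Corollary 3.1(i) gives a static reduction. Under the zero policy, $y^1=y^2=y^3$ has a nonatomic law, so (c′) fails. There is no reduction with independent measurements.

**Example 4.2 (Constant policies do not suffice).** Let $N=2$, let $y^1=\omega$ be uniform on $[0,1]$, and let $u^1=(x,t)\in[0,1]^2$. Put $y^2=t$ if $x=\omega$, and $y^2=-1$ otherwise. All constant policies give the same measurement law. The policies $\gamma_t^1(z)=(z,t)$, however, give $\Sigma=1$. So condition (b) of Theorem 3.2 cannot be checked on constant policies alone.

**Example 4.3 (The role of AS).** Let $N=1$ and $y=\omega+u$, with $u$ real and $\omega$ standard Gaussian. Property AS fails for $\gamma(y)=y$. The policies $\gamma(y)=\alpha y+\beta$, with $\alpha\in\{0,\tfrac12\}$ and $\beta\in\mathbb R$, do have unique solutions. Their measurement laws are dominated, with Lebesgue densities $(1-\alpha)\varphi(y-\gamma(y))$.

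Suppose one static model reproduced all these laws. Let $q$ be the density of the absolutely continuous part of $Q$. Fubini's theorem in $(y,\beta)$ would give
$$q(y)\,K(\Omega\mid y,u)=(1-\alpha)\,\varphi(y-u)$$
for almost every $(y,u)$, for both values of $\alpha$. This is impossible.

## 5 Conclusion

We studied standard Borel teams with finitely many DMs that are almost surely solvable under each policy. Every such team splits into finitely many sequential pieces, so Causality is not needed for a policy-independent static reduction. Among static models that keep the measurement spaces and policies, the least error equals the signalling probability. The ability to signal a real number is thus the only obstruction to an exact reduction of this type. The converse statements do not cover reductions that transform the policies, such as that of Ho and Chu.
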